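\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gneg}{\mathcal{G}^{-DA}_{Pglobal}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Short Proofs for Coordination Mechanisms\\
with Time-Dependent Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a scheduling game with time-dependent processing times, selfish jobs choose
machines, and the length of a job is determined by the moment it starts.
Borenstein and Tamir proposed three coordination mechanisms for such games on
$m$ identical machines. Their best guarantee concerns delay-averse jobs whose
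lengths decrease linearly to a common threshold. Under the LBDR policy (Largest
Basic-Deterioration Ratio), they bound the Price of Anarchy (PoA) for the
makespan by $\max\{\frac{e}{e-1},2-\frac1m\}$, provided that the last job to
finish does not reach the threshold.

We give a short elementary proof of a stronger statement: for these jobs, the
PoA of LBDR is exactly $2-\frac1m$ for every $m$, whether or not the threshold
is reached. This proves their conjecture that the proviso is unnecessary, and
corrects the value they state for $m\le3$. The proof consists of one lemma,
which uses only monotonicity, and one linear inequality.

For the same jobs and $m\ge2$, the lemma also gives their bound of $3-\frac2m$
for an arbitrary global priority list. We show that the PoA of the SDR policy
(Smallest Deterioration Rate) equals this bound, so the value $2$ claimed for it
is incorrect for $m\ge3$. Finally, we give a short proof of their bound for the
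SBPT policy (Shortest Basic Processing Time) with a uniform positive
deterioration rate.
\end{abstract}

\section{Introduction}

When jobs select their own machines, a system designer can still decide the
order in which each machine serves them. Such a rule is a coordination
mechanism~\cite{CKN09}. If the machines are identical and share one priority
list, and the jobs have fixed lengths, then every equilibrium is a list
schedule. By Graham's averaging argument~\cite{Gra66}, its makespan is at most
$2-\frac1m$ times the optimum.

That argument needs the total work to be the same in all schedules. If jobs
shrink while they wait, an equilibrium may contain much more work than an
optimal schedule. Borenstein and Tamir~\cite{BT26} showed that the ratio can
then approach $3-\frac2m$, and designed the LBDR policy to reduce it. In this
work we show that Graham's argument still applies to LBDR, with the same
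constant, if one counts only the work done after a suitable time~$t$.

\subsection{Notations and Problem Statement}

We use the model of~\cite{BT26}, restricted to identical machines with a global
priority list. A game has $m$ machines, of speed $1$ without loss of generality,
and jobs $1,\dots,n$, numbered in priority order. Job $i$ has length $p_i(t)$
when started at time $t\ge0$, and then completes at time $c_i(t)=t+p_i(t)$.

A \emph{profile} $\sigma$ assigns each job to a machine. Each machine runs its
jobs in priority order, from time $0$ and without idling. We write $S_i(\sigma)$
and $C_i(\sigma)$ for the starting and completion times of job $i$, and
$C_{max}(\sigma)=\max_iC_i(\sigma)$ for the makespan. A profile is a \emph{pure
Nash equilibrium} (NE) if no job can complete strictly earlier by changing its
machine. As in~\cite{BT26}, $\OPT$ is the minimum makespan of a profile, so an
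optimal schedule also obeys the priority list. For a given $m$, the \emph{Price
of Anarchy} of a class is the supremum of $C_{max}(\sigma)/\OPT$ over its games
and their equilibria $\sigma$. We write $x^+=\max\{x,0\}$.

\medskip\noindent{\bf Restricted Game Classes:}
Job $i$ has a basic processing time $b_i\ge0$ and a deterioration rate
$a_i\ge0$. Ties in the orders below are broken arbitrarily.
\begin{description}
\item[$\Gneg$:] Delay-averse jobs with negative deterioration, that is,
$p_i(t)=\max\{\tau_i,b_i-a_it\}$ with $a_i\le1$ and threshold $\tau_i>0$. The
global list is arbitrary. Here \emph{$p_i$ is non-increasing and $c_i$ is
non-decreasing}.
\item[$\G^{LBDR}$:] Games in $\Gneg$ with a common threshold $\tau$ and
$b_1/a_1\ge\dots\ge b_n/a_n$, where the ratio is $\infty$ if $a_i=0$.
\item[$\G^{SDR}$:] Games in $\Gneg$ with a common threshold $\tau$ and
$a_1\le\dots\le a_n$.
\item[$\G^{SBPT}$:] Games with $p_i(t)=b_i+at$ for a uniform rate $a>0$, and
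$b_1\le\dots\le b_n$.
\end{description}
The common threshold is part of the setting in which LBDR and SDR are
defined~\cite[Section~5.1]{BT26}.

In all these classes $c_i$ is non-decreasing, and a job is unaffected by the
jobs that follow it in the list. This gives the following.

\begin{observation}\label{obs:NE}
Given a profile $\sigma$, let $\ell_i$ be the minimum, over the machines, of the
load due to jobs $1,\dots,i-1$. Then $\sigma$ is a NE if and only if
$C_i(\sigma)=c_i(\ell_i)$ for every $i$.
\end{observation}

In particular, List-Scheduling, which puts each job in turn on a least loaded
machine, produces a NE. Our upper bounds hold for all equilibria, however the
jobs break ties.

\subsection{Related Work}

Ordering jobs by $b_i/a_i$ originates in single-machine scheduling;
see~\cite{GG88,BY90} for increasing lengths and~\cite{HLW93} for decreasing
lengths. Coordination mechanisms are due to~\cite{CKN09}. The correspondence
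between equilibria and greedy schedules, expressed in Observation~\ref{obs:NE},
is used for fixed lengths in~\cite{ILMS09,RST21} and for the present model
in~\cite{BT26}. Games with proportional deterioration are studied
in~\cite{LLL14,CLTY17}.

The closest work is~\cite{BT26}, which contains the only analysis of LBDR known
to us. It proves a product inequality along each machine of an optimal schedule,
multiplies over the machines, and applies $1-u\le e^{-u}$. This gives a
logarithmic bound on the makespan, which is shown to be convex in $b_n$ and is
then estimated at the two endpoints. The analysis assumes that the job
determining the makespan does not reach $\tau$, and the general case is left as
a conjecture.

We borrow three ideas from~\cite{BT26}. The first is to split a schedule at a
given time, which is done there at time $\OPT$ (Claim~4.5). The second is to use
the LBDR order only to compare each job with the last one to finish. The third
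is the pattern of their tight examples, in which shrinking jobs are followed by
short jobs and one long job. For SBPT we use the classical positional-weight
argument~\cite{CMM67}; see~\cite{KY08} for the total load of linearly
deteriorating jobs. None of our proofs relies on a cited result.

\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:LBDR}) is that
\[
\PoA(\G^{LBDR})=2-\frac1m\qquad\text{for every }m\ge1.
\]
Its proof needs only Lemma~\ref{lem:cut}, which bounds the work done after a
time $t$, and a choice of $t$. Products, logarithms and convexity do not appear,
and the threshold case is the easier of the two cases.

The theorem implies the upper bound $\max\{\frac e{e-1},2-\frac1m\}$
of~\cite{BT26} and its conjectured extension. For $m>3$ it gives the exact value
stated in~\cite[Theorem~5.4]{BT26}. For $m\le3$ that theorem states the value
$\frac e{e-1}\approx1.582$, which has to be corrected: the values for $m=1,2,3$
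are $1$, $\frac32$ and $\frac53$.

In Section~\ref{sec:ineff} we prove the lemma and deduce that
$\PoA(\Gneg)\le3-\frac2m$ for $m\ge2$, the upper bound
of~\cite[Theorem~4.6]{BT26}. In Section~\ref{sec:mech} we prove the main result
and treat the other two mechanisms. For SDR, the value $2$ stated
in~\cite[Theorem~5.1]{BT26} is false for $m\ge3$: we show that
$\PoA(\G^{SDR})=3-\frac2m$ for every $m\ge2$. For SBPT, we derive the bound
of~\cite[Theorem~5.5]{BT26} from a single recurrence. We do not revisit the
other results of~\cite{BT26}, such as those on equilibrium existence and its
complexity.

\section{Equilibrium Inefficiency}\label{sec:ineff}

Fix a game in $\Gneg$, a NE $\sigma$ with makespan $C$, and an optimal profile
$\sigma^*$ with makespan $T=\OPT$. Let $S_i^*=S_i(\sigma^*)$ and
$p_i^*=p_i(S_i^*)$. Let $k$ be a job that completes at time $C$ in $\sigma$, and
let $\ell=\ell_k$. In $\sigma$, jobs $1,\dots,k-1$ keep all machines busy until
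time $\ell$, and by Observation~\ref{obs:NE},
\begin{equation}\label{eq:C}
C=\ell+p_k(\ell).
\end{equation}

\begin{lemma}\label{lem:cut}
Let $t\ge0$ and $\rho\ge1$ satisfy $p_i(t)\le\rho\,p_i^*$ for all $i<k$. Then
\[
m(\ell-t)\le\rho\,\bigl((m-1)T+S_k^*-t\bigr)^+ .
\]
In particular, if $t\ge S_k^*$, then $(\ell-t)/\rho\le(1-\frac1m)\,T$.
\end{lemma}

\begin{proof}
Let $P_i=p_1^*+\dots+p_i^*$ and $P_0=0$. We first show by induction that
$C_i(\sigma)\le P_i$. In $\sigma$, job $i$ starts at time $0$ or when an earlier
job completes, so $S_i(\sigma)\le P_{i-1}$. Also $S_i^*\le P_{i-1}$, as $S_i^*$
is a sum of some of the terms of $P_{i-1}$. By the monotonicity of $c_i$ and
$p_i$,
\[
C_i(\sigma)\le c_i(P_{i-1})=P_{i-1}+p_i(P_{i-1})\le P_{i-1}+p_i^*=P_i .
\]

Let $w_i$ be the amount of time for which job $i$ runs after time $t$ in
$\sigma$. By the above, $w_i\le(P_i-t)^+$. In addition $w_i\le p_i(t)$: if job
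$i$ starts after $t$, its length is at most $p_i(t)$, and otherwise it completes
by $c_i(t)=t+p_i(t)$. Hence, for $i<k$,
\[
w_i\le\rho\,\min\{p_i^*,(P_i-t)^+\}=\rho\,\bigl[(P_i-t)^+-(P_{i-1}-t)^+\bigr].
\]
These jobs keep all machines busy until time $\ell$, and the sum telescopes:
\[
m(\ell-t)\le\sum_{i<k}w_i\le\rho\,(P_{k-1}-t)^+ .
\]
Finally, $P_{k-1}\le(m-1)T+S_k^*$, since in $\sigma^*$ the jobs $i<k$ put load
$S_k^*$ on the machine of job $k$ and at most $T$ on each other machine.
\end{proof}

Taking $t=T$ gives the bound for an arbitrary global list. It is not needed for
LBDR, and its tightness follows from Theorem~\ref{thm:SDR}.

\begin{theorem}[\cite{BT26}]\label{thm:global}
For $m\ge2$, $\PoA(\Gneg)\le3-\frac2m$.
\end{theorem}

\begin{proof}
Assume that $C>T$. Then $c_k(\ell)>c_k(S_k^*)$, so $\ell>S_k^*$ and
$p_k(\ell)\le p_k^*\le T$. Since $S_i^*\le T$ for all $i$, Lemma~\ref{lem:cut}
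applies with $t=T$ and $\rho=1$. As $S_k^*-T\le-p_k^*$, it gives
$m(\ell-T)\le(m-1)T-p_k^*$. By~\eqref{eq:C},
\[
C\le\ell+p_k^*\le\Bigl(2-\frac1m\Bigr)T+\Bigl(1-\frac1m\Bigr)p_k^*
\le\Bigl(3-\frac2m\Bigr)T.\qedhere
\]
\end{proof}

\section{Efficient Coordination Mechanisms}\label{sec:mech}

\subsection{Policies for Negative Deterioration}

\subsubsection{LBDR Scheduling Policy}

For LBDR we take $t$ to be the starting time at which job $k$ would complete
exactly at $T$, computed along the linear piece of $p_k$ that is in force at
time $\ell$.

\begin{theorem}\label{thm:LBDR}
For every $m\ge1$, $\PoA(\G^{LBDR})=2-\frac1m$.
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:ineff}, and assume that $C>T$.

\smallskip\noindent{\bf Case 1:} $p_k(\ell)=\tau$.
Let $t=T-\tau$. Every job has length at least $\tau$, so $S_i^*\le t$ and
$p_i(t)\le p_i^*$ for all $i$. By~\eqref{eq:C} and Lemma~\ref{lem:cut} with
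$\rho=1$,
\[
C-T=\ell-t\le\Bigl(1-\frac1m\Bigr)T .
\]

\noindent{\bf Case 2:} $p_k(\ell)=b_k-a_k\ell$. Then
\[
b_k+(1-a_k)\ell=C>T\ge c_k(S_k^*)\ge b_k+(1-a_k)S_k^* .
\]
Thus $a_k<1$, and there is a time $t\ge S_k^*$ with $T=b_k+(1-a_k)t$. For $i<k$,
the LBDR order gives $a_ib_k\le a_kb_i$, and therefore
\[
b_i-a_iT=b_i-a_ib_k-(1-a_k)a_it\ \ge\ (1-a_k)(b_i-a_it).
\]
Since also $\tau\ge(1-a_k)\tau$, we get $p_i^*\ge p_i(T)\ge(1-a_k)\,p_i(t)$. By
Lemma~\ref{lem:cut} with $\rho=1/(1-a_k)$,
\[
C-T=(1-a_k)(\ell-t)\le\Bigl(1-\frac1m\Bigr)T .
\]

Tightness follows from Graham's example~\cite{Gra66}, as noted in~\cite{BT26}.
Let $\tau=\frac12$ and $0<\epsilon<1$. Take $m(m-1)$ jobs with $b_i=1$ and
$a_i=0$, and one job with $b_n=m$ and $a_n=\epsilon$, which LBDR puts last.
Giving the long job its own machine shows that $\OPT=m$. List-Scheduling starts
it at time $m-1$, and produces a NE with makespan $2m-1-\epsilon(m-1)$. Now let
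$\epsilon\to0$.
\end{proof}

\subsubsection{SDR Scheduling Policy}

In the worst case, SDR does no better than an arbitrary global list. The reason
is that a long sequence of tiny jobs with a tiny rate behaves like one job with
rate $1$, yet SDR puts these jobs first.

\begin{theorem}\label{thm:SDR}
For $m\ge2$, $\PoA(\G^{SDR})=3-\frac2m$. This remains true for the subclass of
games in which no job reaches the threshold in any profile.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:global}. For the lower bound, let
$0<\delta<\frac1{4m^2}$, choose an integer $r$ with $(1-\delta)^r\le\delta$, and
let $\tau=\delta(1-\delta)^{mr}$. The jobs, in SDR order, are:
\begin{enumerate}
\item a set $X$ of $mr$ jobs with basic processing time $\delta$ and rate
$\delta$;
\item a set $U$ of $m(m-2)$ jobs with basic processing time $\frac1m$ and rate
$2\delta$;
\item one job $z$ with basic processing time $1$ and rate $3\delta$.
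\end{enumerate}
In any profile, the $h$-th $X$-job on a machine has length
$\delta(1-\delta)^{h-1}>\tau$ and completes at time $1-(1-\delta)^h<1$. The
$U$-jobs have total length at most $m-2$, so every job starts before time $m$.
Hence each job in $U\cup\{z\}$ shrinks by less than $3m\delta$. Since
$\frac1m-3m\delta>\delta>\tau$, no job reaches the threshold.

Put all of $X$ on one machine, $z$ on a second, and $m$ jobs of $U$ on each of
the others. This shows that $\OPT\le1$. On the other hand, List-Scheduling gives
every machine $r$ jobs of $X$ and $m-2$ jobs of $U$, and then assigns $z$. The
makespan of this NE is at least
\[
(1-\delta)+\frac{m-2}m+1-(m-1)\cdot3m\delta ,
\]
which tends to $3-\frac2m$ as $\delta\to0$.
\end{proof}

For $m\ge3$ and small $\delta$, job $z$ starts at a time close to
$2-\frac2m>\OPT$. Thus the assertion that SDR starts its last job by time
$\OPT$~\cite[Claim~5.3]{BT26}, from which the bound of $2$ is derived, does not
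hold.

\begin{remark}
Case~2 of Theorem~\ref{thm:LBDR} works unchanged with job-dependent thresholds,
but the theorem as a whole needs the common threshold. In the game above, set
$b_i=a_i=\tau_i=\frac1m$ for the $U$-jobs and $b_z=a_z=\tau_z=1$, so that these
jobs have fixed lengths. All ratios $b_i/a_i$ now equal $1$, so $(X,U,z)$ is an
LBDR order. The same two profiles give a ratio of at least $3-\frac2m-\delta$.
\end{remark}

\subsection{A Policy for Uniform Positive Deterioration}

The proof of the next bound in~\cite{BT26} determines the round structure of an
equilibrium and shows that it minimizes the total load. We keep the comparison
with the total load, and replace the structural analysis by the pigeonhole
principle.

\begin{theorem}[\cite{BT26}]\label{thm:SBPT}
For every $m\ge1$ and uniform rate $a>0$,
$\PoA(\G^{SBPT})\le\frac{2m+am-1}{m+a}$.
\end{theorem}

\begin{proof}
Let $T=\OPT$ and $q=1+a$, so that $c_i(t)=b_i+qt$. Define $D_i=0$ for $i\le0$
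and $D_i=b_i+qD_{i-m}$ for $1\le i\le n$. Since the $b_i$ are non-decreasing, so
are the $D_i$.

In any NE, job $i$ completes by time $D_i$. Indeed, some machine has none of the
jobs $i-m+1,\dots,i-1$, and by induction job $i$ could start there by time
$D_{i-m}$. Hence the makespan of a NE is at most $D_n$.

In any profile, the sum of the machine loads is $\sum_iq^{r_i}b_i$, where $r_i$
is the number of jobs after job $i$ on its machine. Each exponent occurs at most
$m$ times. By the rearrangement inequality, the sum is smallest when the $m$
largest $b_i$ get exponent $0$, the next $m$ get exponent $1$, and so on.
Therefore
\[
mT\ge\sum_{i=1}^nq^{\lfloor(n-i)/m\rfloor}b_i=D_n+D_{n-1}+\dots+D_{n-m+1}
\ge D_n+(m-1)D_{n-m}.
\]
Substituting $D_{n-m}=(D_n-b_n)/q\ge(D_n-T)/q$ gives
$(q+m-1)D_n\le(mq+m-1)T$, which is the required bound.
\end{proof}

\section{Conclusions and Directions for Future Work}

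For delay-averse jobs that shrink linearly to a common threshold on $m\ge2$
identical machines, one lemma gives the tight upper bound both for arbitrary
global lists and for LBDR. The LBDR policy restores the ratio $2-\frac1m$ of
fixed-length jobs, whereas SDR stays at $3-\frac2m$.

Two questions are left open. With fixed lengths, processing the longest job
first improves on $2-\frac1m$~\cite{Gra69}. Does some global policy do so for
shrinking jobs? And with job-dependent thresholds, does some global policy
attain $2-\frac1m$? Lemma~\ref{lem:cut} may help with both, since it uses only
the monotonicity of $p_i$ and $c_i$.

\end{document}
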